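# One Normalization for Second-Order Optimality Conditions via Approximations in Nonsmooth Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the second-order optimality conditions of Khanh and Tuan for set-constrained vector problems whose objective is Fréchet differentiable at the reference point and has an asymptotically compact second-order approximation there. After one normalization the second-order remainder becomes a convex combination of two terms, and one passage to the limit replaces five cases. We obtain the necessary condition for local weak efficiency in normed spaces and, for a finite dimensional domain, the sufficient condition for local firm efficiency of order two. Norm and pointwise compactness are treated together, without completeness. The argument extends to nondifferentiable objectives with a bounded, asymptotically compact first-order approximation, under sign conditions along tangent directions.

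**Key Words.** Second-order approximations, second-order tangent sets, asymptotic compactness, weak efficiency, firm efficiency.

**AMS Classification.** 90C29, 90C46, 49K27.

## 1. Introduction

Consider a mapping $f:X\to Y$ between normed spaces, a nonempty set $S\subseteq X$ and a convex ordering cone $C\subseteq Y$ with $\operatorname{int}C\neq\emptyset$. We study the problem

$$\operatorname{Min} f(x),\quad \text{s.t. } x\in S. \tag{1.1}$$

Approximations were introduced as generalized derivatives in [1] (first order) and [2] (second order). Khanh and Tuan [3] combined possibly unbounded approximations with two second-order tangent sets to obtain optimality conditions for (1.1). Their main result is the necessary condition [3, Theorem 4.1], which is paired with the sufficient condition [3, Theorem 4.7]. Our aim is a simpler proof of both, at full strength.

Each of the two proofs in [3] has five cases: two for the second-order contingent set and three for the asymptotic second-order tangent cone. The first proof also needs a description of interior tangent cones, and the second a dichotomy for convergent sequences, both taken from work of Jiménez and Novo (see [4]). The pointwise compact versions are left to analogy, and the necessary one is stated for a Banach space $X$.

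We observe that all these cases compare the same two quantities: the deviation of the feasible point from a tangent ray, and the size of the bilinear term. Dividing by their sum makes the comparison unnecessary. The remainder becomes a convex combination, and the two alternatives in the theorem only record whether the limiting weight is positive or zero. No auxiliary result of [3] or [4] is used, and completeness of $X$ is not needed.

Several ingredients come from earlier work. Describing both tangent sets by a pair (vector, scalar) is Penot's projective approach [5]. The parameter that we use for sufficiency replaces the dichotomy of [4]; see [6, Proposition 2.2] for a recent argument of that type. Treating points and directions of an unbounded set together is the idea of the cosmic closure in [7, Chapter 3]. The expansion along feasible sequences and the rescaling of unbounded operators are in [3]. So is the observation that a nonzero limit forces the scaling factor to vanish, which appears there in one of the cases. Our contribution is the common normalization in Lemma 3.1 and the resulting proofs.

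Section 2 contains the definitions. Section 3 contains the proofs, first for the differentiable case and then for the nondifferentiable one [3, Theorems 4.10 and 4.13].

We write $\mathcal L(X,Y)$ and $\mathcal B(X,X,Y)$ for the spaces of continuous linear and bilinear mappings. Interior, closure and boundary are denoted by int, cl and bd, and $\operatorname{cone}K=\{ky:k\ge0,\ y\in K\}$. From convexity we need only that $\operatorname{cl}C$ is a convex cone and that

$$\operatorname{int}C+\operatorname{cl}C\subseteq\operatorname{int}C. \tag{1.2}$$

## 2. Preliminaries

**Definition 2.1** [1, 2]. A set $A\subseteq\mathcal L(X,Y)$ is a *first-order approximation* of $f$ at $x_0$ if $f(x)-f(x_0)\in A(x-x_0)+o(\|x-x_0\|)$ for $x$ near $x_0$. Given also $B\subseteq\mathcal B(X,X,Y)$, the pair $(A,B)$ is a *second-order approximation* if, in addition, for each $x$ near $x_0$ there are $M\in A$ and $N\in B$ with

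$$f(x)-f(x_0)=M(x-x_0)+N(x-x_0,x-x_0)+o(\|x-x_0\|^2). \tag{2.1}$$

We write $(L,B)$ when $A=\{L\}$.

**Convention.** Fix one of two convergences for operators, either norm convergence or pointwise convergence. Limits, closures, recession cones and asymptotic compactness of operators all refer to this choice, while boundedness always refers to the norm. The two choices give parts (i) and (ii), respectively, of the theorems in [3].

**Definition 2.2** [3]. A set $B$ of linear or bilinear operators is *asymptotically compact* if

(a) every bounded net in $B$ has a convergent subnet;

(b) for every net $(N_\alpha)$ in $B$ with $\|N_\alpha\|\to\infty$, a subnet of $N_\alpha/\|N_\alpha\|$ has a nonzero limit.

The *recession cone* $B_\infty$ consists of all limits of nets $t_\alpha N_\alpha$ with $N_\alpha\in B$ and $t_\alpha\to0^+$.

Put $B_\kappa=\kappa\operatorname{cl}B$ for $\kappa>0$, and $B_0=B_\infty$. Thus, if $N_\alpha\in B$ and $0<\kappa_\alpha\to\kappa<\infty$, any limit of $\kappa_\alpha N_\alpha$ belongs to $B_\kappa$.

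**Definition 2.3.** Let $x_0\in S$ and $v,w\in X$.

(a) $v\in T(S,x_0)$ if $x_0+t_nv_n\in S$ for some $t_n\to0^+$, $v_n\to v$.

(b) $w\in T^2(S,x_0,v)$ if $x_0+t_nv+\frac12t_n^2w_n\in S$ for some $t_n\to0^+$, $w_n\to w$.

(c) $w\in T''(S,x_0,v)$ if $x_0+t_nv+\frac12t_nr_nw_n\in S$ for some $t_n,r_n\to0^+$ with $t_n/r_n\to0$ and some $w_n\to w$.

The points in (b) and (c) both have the form

$$x_n=x_0+t_nv+s_nw_n,\qquad t_n\to0^+,\quad \frac{s_n}{t_n}\to0^+,\quad w_n\to w,\quad \kappa_n:=\frac{t_n^2}{s_n}\to\kappa\in[0,\infty), \tag{2.2}$$

with $\kappa=2$ in (b) and $\kappa=0$ in (c).

**Definition 2.4.** Let $x_0\in S$.

(i) $x_0$ is a *local weakly efficient solution*, written $x_0\in\operatorname{LWE}(f,S)$, if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$.

(ii) $x_0$ is a *local firm efficient solution of order two*, written $x_0\in\operatorname{LFE}(2,f,S)$, if there is $\alpha>0$ such that $\|f(x)-f(x_0)+c\|\ge\alpha\|x-x_0\|^2$ for all $c\in C$ and all $x\in S\setminus\{x_0\}$ near $x_0$.

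## 3. Second-order optimality conditions for problem (1.1)

### 3(a). Differentiable case

Throughout this subsection we assume the following.

**(H)** $f$ is Fréchet differentiable at $x_0\in S$, $L=f'(x_0)$, and $(L,B)$ is a second-order approximation of $f$ at $x_0$ with $B$ asymptotically compact.

For a given direction $v$, set

$$D_L(w,\kappa)=\{Lw+N(v,v):N\in B_\kappa\}\ \cup\ \{N(v,v):N\in B_\infty\setminus\{0\}\}.$$

**Lemma 3.1.** *Assume* (H) *and let $x_n$ satisfy* (2.2). *Then there are $\rho_n\ge t_n^2$ such that a subsequence of*

$$z_n:=\big(f(x_n)-f(x_0)-t_nLv\big)/\rho_n$$

*converges to a positive multiple $z$ of a point of $D_L(w,\kappa)$.*

**Proof.** We have $v_n:=(x_n-x_0)/t_n\to v$. By (2.1), for large $n$ there is $N_n\in B$ with

$$f(x_n)-f(x_0)-t_nLv=s_nLw_n+t_n^2N_n(v_n,v_n)+o(t_n^2).$$

Put

$$\rho_n=s_n+t_n^2(1+\|N_n\|),\qquad \lambda_n=\frac{s_n}{\rho_n},\qquad P_n=\frac{N_n}{1+\|N_n\|}.$$

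Then

$$z_n=\lambda_nLw_n+(1-\lambda_n)P_n(v_n,v_n)+o(1). \tag{3.1}$$

Along a subsequence, $\lambda_n\to\lambda\in[0,1]$ and $\|N_n\|\to\nu\in[0,\infty]$. By Definition 2.2, $P_n\to P$ along a subnet, and $P\in B_\infty\setminus\{0\}$ if $\nu=\infty$. Since $\|P_n\|\le1$, we have $P_n(v_n,v_n)-P_n(v,v)\to0$. Hence, along this subnet, $z_n$ tends to

$$z=\lambda Lw+(1-\lambda)P(v,v).$$

As $Y$ is a metric space, $z$ is also the limit of a subsequence of $(z_n)$.

If $\lambda>0$, then along the subnet $\kappa_nN_n=(1-\lambda_n)P_n/\lambda_n$ converges to $N:=(1-\lambda)P/\lambda$. So $N\in B_\kappa$ and $z=\lambda(Lw+N(v,v))$. If $\lambda=0$, the identity $1/\lambda_n=1+\kappa_n(1+\|N_n\|)$ gives $\nu=\infty$. So $z=P(v,v)$ with $P\in B_\infty\setminus\{0\}$. □

The next statement is [3, Theorem 4.1], both parts, with $X$ an arbitrary normed space.

**Theorem 3.2.** *Assume* (H), *and let $x_0\in\operatorname{LWE}(f,S)$ and $v\in T(S,x_0)$. Then $Lv\notin-\operatorname{int}C$. If $Lv\in-\operatorname{bd}C$ and $E=\operatorname{int}\operatorname{cone}(C+Lv)$, then*

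(a) *for every $w\in T^2(S,x_0,v)$, either $Lw+2N(v,v)\notin-E$ for some $N\in\operatorname{cl}B$, or $N(v,v)\notin-E$ for some $N\in B_\infty\setminus\{0\}$;*

(b) *for every $w\in T''(S,x_0,v)$, either $Lw+N(v,v)\notin-E$ for some $N\in B_\infty$, or $N(v,v)\notin-E$ for some $N\in B_\infty\setminus\{0\}$.*

**Proof.** Put $a=Lv$. Whenever $x_n\in S$, $t_n\to0^+$ and $(x_n-x_0)/t_n\to v$, differentiability and weak efficiency give

$$y_n:=\big(f(x_n)-f(x_0)\big)/t_n\to a,\qquad y_n\notin-\operatorname{int}C\ \text{ for large }n. \tag{3.2}$$

Hence $a\notin-\operatorname{int}C$.

Now let $a\in-\operatorname{bd}C$, and let $w$ be as in (a) or (b). Take $x_n\in S$ satisfying (2.2), with $\kappa=2$ or $\kappa=0$ respectively. Both assertions say that $D_L(w,\kappa)\not\subseteq-E$. Since $E$ is invariant under positive scalars, it suffices to show that the limit $z$ in Lemma 3.1 is not in $-E$. We work along the subsequence given by the lemma, and note that $y_n=a+\varepsilon_nz_n$ with $\varepsilon_n=\rho_n/t_n>0$.

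Suppose $z\in-E$. For a small enough $e\in\operatorname{int}C$ we can write $-z-e=k(c+a)$ with $k\ge0$ and $c\in C$. Thus $z+ka=-e-kc\in-\operatorname{int}C$. As $ka\in-\operatorname{bd}C$, this shows that $z\ne0$. Therefore $\varepsilon_nz_n=y_n-a\to0$ forces $\varepsilon_n\to0$. For large $n$ we then obtain from (1.2)

$$y_n=\varepsilon_n(z_n+ka)+(1-k\varepsilon_n)a\in-\operatorname{int}C-\operatorname{cl}C\subseteq-\operatorname{int}C,$$

contrary to (3.2). □

The same lemma gives [3, Theorem 4.7].

**Theorem 3.3.** *Assume* (H) *with $X=\mathbb R^m$. For every $v\in T(S,x_0)\setminus\{0\}$ with $Lv\in-\operatorname{cl}C$, put $F=\operatorname{cl}\operatorname{cone}(C+Lv)$ and suppose that*

(a) *$Lw+2N(v,v)\notin-F$ for all $w\in T^2(S,x_0,v)\cap v^\perp$ and $N\in\operatorname{cl}B$;*

(b) *$Lw+N(v,v)\notin-F$ for all $w\in T''(S,x_0,v)\cap v^\perp\setminus\{0\}$ and $N\in B_\infty$;*

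(c) *$N(v,v)\notin-F$ for all $N\in B_\infty\setminus\{0\}$.*

*Then $x_0\in\operatorname{LFE}(2,f,S)$.*

**Proof.** We use the Euclidean norm on $X$. If the conclusion fails, there are $x_n\in S\setminus\{x_0\}$ and $c_n\in C$ with $x_n\to x_0$ and

$$f(x_n)-f(x_0)+c_n=o(\|x_n-x_0\|^2). \tag{3.3}$$

We may assume that $(x_n-x_0)/\|x_n-x_0\|\to v$, a unit vector of $T(S,x_0)$. Decompose $x_n-x_0=t_nv+h_n$ with $h_n\perp v$. Then $t_n/\|x_n-x_0\|\to1$ and $h_n/t_n\to0$. Put

$$s_n=t_n^2+\|h_n\|,\qquad w_n=h_n/s_n.$$

Since $\kappa_n+\|w_n\|=1$, a subsequence satisfies (2.2) with $w\in v^\perp$ and $\kappa+\|w\|=1$. By Definition 2.3 (with $r_n=2s_n/t_n$ when $\kappa=0$),

$$2w/\kappa\in T^2(S,x_0,v)\cap v^\perp\ \text{ if }\kappa>0,\qquad w\in T''(S,x_0,v)\cap v^\perp\setminus\{0\}\ \text{ if }\kappa=0. \tag{3.4}$$

Dividing (3.3) by $t_n$ gives $Lv=-\lim c_n/t_n\in-\operatorname{cl}C$. So (a)–(c) apply to $v$. Together with (3.4) they show that $D_L(w,\kappa)$ does not meet $-F$. However, by (3.3) and $\rho_n\ge t_n^2$, the limit in Lemma 3.1 is

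$$z=-\lim\frac{t_n}{\rho_n}\Big(\frac{c_n}{t_n}+Lv\Big)\in-F.$$

Since $F$ is a cone, this is a contradiction. □

For $w\in T''(S,x_0,v)$, the three subcases of [3] correspond to $\lambda=1$, $0<\lambda<1$ and $\lambda=0$ in the limit of (3.1). All three occur, as the following example shows.

**Example 3.4.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $x_0=0$, $f(\xi,\eta)=|\xi|^{3/2}-\eta$ and $S=\{(\xi,\eta):\eta=|\xi|^p\}$, where $1<p<2$. Then (H) holds with $L=(0,-1)$ and $B=\{\alpha Q:\alpha\ge0\}$, where $Q((\xi,\eta),(\xi',\eta'))=\xi\xi'$. The points $x_n=(t_n,t_n^p)$ satisfy (2.2) with $v=(1,0)$, $w=(0,1)$, $s_n=t_n^p$ and $\kappa=0$. Taking $N_n=t_n^{-1/2}Q$, we get $\rho_n=t_n^p+t_n^2+t_n^{3/2}$ and $z=1-2\lambda$. Here $\lambda=1,\frac12,0$ according as $p<\frac32$, $p=\frac32$, $p>\frac32$. Thus $z\notin-E=(-\infty,0)$ exactly when $p\ge\frac32$, which is exactly when $x_0$ is a local minimizer.

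### 3(b). Nondifferentiable case

We now replace (H) by the following assumption.

**(H′)** $(A,B)$ is a second-order approximation of $f$ at $x_0\in S$, both sets are asymptotically compact, and $A$ is bounded.

**Lemma 3.5.** *Assume* (H′) *and let $x_n$ satisfy* (2.2). *Then there are $M_n\in A$, $M\in\operatorname{cl}A$ and $\rho_n\ge t_n^2$ such that a subsequence of $z_n:=(f(x_n)-f(x_0)-t_nM_nv)/\rho_n$ converges to a positive multiple $z$ of a point of $D_M(w,\kappa)$.*

**Proof.** Choose $M_n$ and $N_n$ by (2.1). Then (3.1) holds with $M_n$ in place of $L$. Along a further subnet $M_n\to M\in\operatorname{cl}A$, and $M_nw_n\to Mw$ because $A$ is bounded. The rest of the proof of Lemma 3.1 is unchanged. □

**Theorem 3.6.** *Assume* (H′). *Let $x_0\in\operatorname{LWE}(f,S)$, and let $v\in T(S,x_0)$ satisfy $Av\subseteq-\operatorname{cl}C$. Then either $N(v,v)\notin-\operatorname{int}C$ for some $N\in B_\infty\setminus\{0\}$, or both of the following hold:*

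(a) *for every $w\in T^2(S,x_0,v)$ there are $M\in\operatorname{cl}A$ and $N\in\operatorname{cl}B$ with $Mw+2N(v,v)\notin-\operatorname{int}C$;*

(b) *for every $w\in T''(S,x_0,v)$ there are $M\in\operatorname{cl}A$ and $N\in B_\infty$ with $Mw+N(v,v)\notin-\operatorname{int}C$.*

**Proof.** Apply Lemma 3.5 to points $x_n\in S$ defining $w$. For large $n$ we have $\rho_nz_n+t_nM_nv=f(x_n)-f(x_0)\notin-\operatorname{int}C$, so $z_n\notin-\operatorname{int}C$ by (1.2). Hence $z\notin-\operatorname{int}C$, and $D_M(w,\kappa)\not\subseteq-\operatorname{int}C$. □

**Theorem 3.7.** *Assume* (H′) *with $X=\mathbb R^m$. Suppose that, for every $v\in T(S,x_0)\setminus\{0\}$, we have $Av\subseteq\operatorname{cl}C$, and conditions* (a)–(c) *of Theorem 3.3 hold with $F$ replaced by $\operatorname{cl}C$ and $L$ replaced by each $M\in\operatorname{cl}A$. Then $x_0\in\operatorname{LFE}(2,f,S)$.*

**Proof.** Otherwise we obtain (2.2), (3.3) and (3.4) as in the proof of Theorem 3.3, since that construction did not use differentiability. By hypothesis, no set $D_M(w,\kappa)$ with $M\in\operatorname{cl}A$ meets $-\operatorname{cl}C$. But the limit in Lemma 3.5 is $z=-\lim(c_n+t_nM_nv)/\rho_n\in-\operatorname{cl}C$, a contradiction. □

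Theorems 3.6 and 3.7 contain [3, Theorems 4.10 and 4.13]. The corresponding sign conditions there are $Av\subseteq-\operatorname{bd}C$ and $Av\subseteq\operatorname{cl}C\cap(-\operatorname{cl}C)$, respectively (the latter is written in [3] without the $v$).
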